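\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\bm{1}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bH}{\bm{H}}
\newcommand{\PoE}{\mathrm{PoE}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}

\title{A Short Proof of the Sample Complexity Bounds for\\ Bayesian Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit best arm identification when the means are drawn from a known Gaussian prior $\bH$ and the error probability is averaged over that prior. Jang, Komiyama and Yamazaki showed that error $\delta$ requires $\Omega(L(\bH)^2/\delta)$ samples in expectation, where $L(\bH)$ is the density at zero of the gap between the two best arms. We derive their lower bound from one identity: the posterior score has mean $L(\bH)$ at the best arm and mean zero at the recommended arm. The Cauchy--Schwarz inequality then gives a bound that holds for every $\delta$ and has a better constant. The proof needs no change of measure and no estimate of the prior near a tie. We also give a short proof of their nearly matching upper bound.
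\end{abstract}

\section{Introduction}

In best arm identification (BAI), a learner samples $k$ unknown reward distributions one at a time and then names the one it believes to have the largest mean. In the fixed-confidence version, the learner decides when to stop and must keep its error probability below $\delta$. The classical theory imposes this requirement on each bandit model separately \citep{EMM06,KCG16}.

\citet{JKY24} instead draw the model from a known prior $\bH$ and average both the error and the stopping time $\tau$ over it. The learner may now give up on models whose two best arms are almost tied, provided that such models are rare. Their main lower bound (their Theorem~4) limits what can be saved in this way: for all sufficiently small $\delta$ and every algorithm,
\begin{equation}\label{eq:jky}
\Ex[\tau]\le \frac{\ln 2}{16e^4}\cdot\frac{\sigma_{\min}^2L(\bH)^2}{\delta}
\quad\Longrightarrow\quad \PoE\ge\delta .
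\end{equation}
Here $\PoE$ is the averaged error probability and $\sigma_{\min}^2$ is the smallest reward variance.

The proofs of this rate known to us pair each nearly tied model with one that has a different best arm. They apply a change of measure to the pair and then estimate how much prior mass such pairs carry. We avoid all three steps, because $L(\bH)$ can be written exactly as an expectation to which only the erroneous runs contribute. This paper makes two contributions.
\begin{itemize}
\item \textbf{First,} we give a short proof of \eqref{eq:jky}, with $1/4$ in place of $\ln 2/(16e^4)\approx 0.0008$ (Section~\ref{sec:lower}). It covers any number of arms, unequal prior and reward variances, and all adaptive algorithms. Its only tools are the Gaussian posterior formula, Wald's identity and Cauchy--Schwarz.
\item \textbf{Second,} we shorten the proof of the accompanying upper bound, Theorem~6 of \citet{JKY24} (Section~\ref{sec:alg}). We keep their sampling and stopping rules and repair their final recommendation, which can fail when the reward variances differ. The lower bound does not depend on this part.
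\end{itemize}

\begin{example}[Two symmetric arms]
Take two arms with standard Gaussian priors and unit reward variances. Theorem~\ref{thm:lower} says that error at most $\delta$ requires $\Ex[\tau]\ge 1/(2\pi\delta)-2$, for every $\delta$. At $\delta=10^{-3}$ this is more than $157$ samples, whereas the sample size in \eqref{eq:jky} is less than one.
\end{example}

\subsection{Related work}

The proof of \eqref{eq:jky} in \citet{JKY24} swaps the two largest means and applies the transportation lemma of \citet{KCG16}. It then needs a bound on the binary relative entropy, a comparison of the prior densities before and after the swap, a truncated volume estimate, and a chain of relaxed optimization problems.

Two recent papers obtain the same rate within broader theories. \citet{HHT26b} allow the learner to abstain, assuming a common prior variance and unit reward variances. Their lower bound uses a construction of \citet{HHT26a} to place below the prior a measure that is flat in the top-two gap. It then changes measure between the two signs of the gap. \citet{RP26} treat general priors. They integrate the swapping argument against the mass that the prior shares with its swapped version, and solve a convex problem that allocates the error among the gaps. Both papers also design algorithms that remove the logarithm from the upper bound in their settings. We do not reprove these extensions.

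Our method is that of the van Trees inequality \citep{vT68,GL95}: correlate the estimation error with the score of the joint density, and apply Cauchy--Schwarz. Information inequalities with a random sample size go back to \citet{Wol47}. The usual van Trees inequality concerns a smooth target under squared loss. We run its proof on a discontinuous target, the indicator vector of the best arm. The squared loss is then twice the misidentification loss, and the jumps of the target contribute exactly $L(\bH)$. We are not aware of an earlier use of this observation in BAI.

\section{Problem setup}\label{sec:setup}

There are $k\ge2$ arms, indexed by $[k]=\{1,\dots,k\}$. Their means $\bmu=(\mu_1,\dots,\mu_k)$ are independent, and $\mu_i\sim N(m_i,\xi_i^2)$ has density $h_i$ and distribution function $H_i$. The prior $\bH=(H_1,\dots,H_k)$ is known. At time $t$ the learner selects an arm $A_t$ and receives $X_t$, whose law given $\bmu$ and the past is $N(\mu_{A_t},\sigma_{A_t}^2)$. All $\xi_i$ and $\sigma_i$ are positive and known.

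Let $\mathcal F_t$ be generated by $A_1,X_1,\dots,A_t,X_t$ and an independent random seed. An algorithm consists of $\mathcal F_{t-1}$-measurable choices $A_t$, a stopping time $\tau$, and an $\mathcal F_\tau$-measurable recommendation $J\in[k]$. The symbols $\Prob$ and $\Ex$ always include the draw of $\bmu$. The best arm $i^*=\arg\max_i\mu_i$ is almost surely unique.

\begin{definition}[Bayesian $\delta$-correctness]
Write $\PoE:=\Prob(J\ne i^*)$. An algorithm is Bayesian $\delta$-correct if $\PoE\le\delta$.
\end{definition}

\paragraph{Terminology}
We write $N_i:=\sum_{t\le\tau}\Ind[A_t=i]$ for the total number of pulls of arm $i$, and $M_i:=\max_{j\ne i}\mu_j$ for the mean of its strongest rival. Note that $M_i$ is independent of $\mu_i$. Let $\sigma_{\min}:=\min_i\sigma_i$ and $\sigma_{\max}:=\max_i\sigma_i$. Logarithms are natural.

\begin{definition}
The complexity constant of \citet{JKY24} and the Fisher information of the prior are
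\[
L=L(\bH):=\sum_{i\in[k]}\sum_{j\ne i}\int_{\mathbb R} h_i(x)h_j(x)\prod_{s\ne i,j}H_s(x)\,dx>0,
\qquad
I=I(\bH):=\sum_{i\in[k]}\frac1{\xi_i^2}.
\]
\end{definition}

The distribution function of $M_i$ is $\prod_{j\ne i}H_j$, so its density is $\sum_{j\ne i}h_j\prod_{s\ne i,j}H_s$. The definition of $L$ therefore reads
\begin{equation}\label{eq:L}
L=\sum_{i\in[k]}\Ex[h_i(M_i)].
\end{equation}

\section{Lower bound}\label{sec:lower}

\begin{thm}\label{thm:lower}
Every algorithm with $\Ex[\tau]<\infty$ satisfies
\begin{equation}\label{eq:main}
L^2\le 2\,\PoE\cdot\Bigl(I+\sum_{i\in[k]}\frac{\Ex[N_i]}{\sigma_i^2}\Bigr).
\end{equation}
In particular, for $0<\delta\le L^2/(4I)$, if $\Ex[\tau]\le \sigma_{\min}^2L^2/(4\delta)$, then $\PoE\ge\delta$.
\end{thm}

The last statement implies \eqref{eq:jky}. Appendix~\ref{app:delta} checks that our range of $\delta$ contains the original one, once a misstated Lipschitz constant in the latter is corrected.

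\begin{proof}
Define the score of arm $i$ by
\[
S_i:=\frac{\mu_i-m_i}{\xi_i^2}+\sum_{t\le\tau}\Ind[A_t=i]\,\frac{\mu_i-X_t}{\sigma_i^2}.
\]

\emph{Step 1: condition on the data.}
By Bayes' formula, the density of $\bmu$ given $\mathcal F_\tau$ is proportional to
\[
\prod_{i\in[k]}h_i(\mu_i)\prod_{t\le\tau}\exp\Bigl(-\frac{(X_t-\mu_{A_t})^2}{2\sigma_{A_t}^2}\Bigr).
\]
The sampling and stopping rules contribute no factor involving $\bmu$, since they are functions of the observed history. Thus the posterior of $\mu_i$ is Gaussian with precision $\Lambda_i:=\xi_i^{-2}+N_i\sigma_i^{-2}$ and some mean $\bar\mu_i$. Differentiating the log-density in $\mu_i$ shows that $S_i=\Lambda_i(\mu_i-\bar\mu_i)$. Hence $S_i\sim N(0,\Lambda_i)$ given $\mathcal F_\tau$. As $J$ is $\mathcal F_\tau$-measurable,
\begin{equation}\label{eq:data}
\sum_i\Ex[S_i^2]=I+\sum_i\frac{\Ex[N_i]}{\sigma_i^2}<\infty
\qquad\text{and}\qquad \Ex[S_J]=0 .
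\end{equation}

\emph{Step 2: condition on the model.}
The event $\{t\le\tau,\,A_t=i\}$ belongs to $\mathcal F_{t-1}$, so $\Ind[t\le\tau,\,A_t=i](\mu_i-X_t)$ has mean zero given $\bmu$. The absolute expectations of these terms add up to at most $\sigma_i\Ex[\tau]<\infty$. We may therefore sum over $t$ (this is Wald's identity), which gives
\[
\Ex[S_i\mid\bmu]=\frac{\mu_i-m_i}{\xi_i^2}=-\frac{h_i'(\mu_i)}{h_i(\mu_i)}.
\]
Arm $i$ is best when $\mu_i>M_i$. Integrating first over $\mu_i$ and then using \eqref{eq:L},
\begin{equation}\label{eq:model}
\Ex[S_{i^*}]=\sum_i\Ex\Bigl[\int_{M_i}^\infty -h_i'(x)\,dx\Bigr]=\sum_i\Ex[h_i(M_i)]=L .
\end{equation}

\emph{Step 3: Cauchy--Schwarz.}
The difference $S_{i^*}-S_J$ vanishes unless $J\ne i^*$, and its square is at most $2\sum_iS_i^2$. By \eqref{eq:data} and \eqref{eq:model},
\[
L^2=\Bigl(\Ex\bigl[\Ind[J\ne i^*]\,(S_{i^*}-S_J)\bigr]\Bigr)^2\le 2\,\PoE\cdot\sum_i\Ex[S_i^2],
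\]
which is \eqref{eq:main}. Under the hypotheses of the last statement, both $I$ and $\sum_i\Ex[N_i]/\sigma_i^2$ are at most $L^2/(4\delta)$, so \eqref{eq:main} gives $\PoE\ge\delta$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:main} needs no restriction on $\delta$. For every $\delta\in(0,1)$, it shows that a Bayesian $\delta$-correct algorithm has
\[
\Ex[\tau]\ge\sigma_{\min}^2\Bigl(\frac{L^2}{2\delta}-I\Bigr).
\]
\end{remark}

\section{Elimination algorithm}\label{sec:alg}

We now turn to the algorithm of \citet{JKY24}, which adds an early stop to successive elimination \citep{EMM06}. Set
\[
\Delta_0:=\frac{\delta}{4L},\qquad
\ell_n:=\log\frac{12kn^2}{\pi^2\delta^2},\qquad
c_n:=\sqrt{\frac{2\ell_n}{n}},
\]
and let $\hat\mu_i(n)$ be the average of the first $n$ rewards of arm $i$.

\paragraph{Algorithm 1}
All arms are initially active. In round $n=1,2,\dots$, do the following, taking maxima over the active arms.
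\begin{enumerate}
\item Pull every active arm once. Set $\UCB_i:=\hat\mu_i(n)+\sigma_ic_n$ and $\LCB_i:=\hat\mu_i(n)-\sigma_ic_n$.
\item Deactivate every arm $i$ with $\UCB_i\le\max_j\LCB_j$.
\item If only one arm is active, or if $\max_j\UCB_j-\max_j\LCB_j\le\Delta_0$, stop and recommend an active arm with the largest $\LCB$.
\end{enumerate}

\begin{remark}
The original algorithm recommends a uniformly random active arm. Our change does not affect $\tau$. Appendix~\ref{app:rule} shows that the proof also covers the uniform rule for equal variances and small $\delta$, and that this rule is not $\delta$-correct in general.
\end{remark}

\begin{thm}\label{thm:upper}
Algorithm 1 is Bayesian $\delta$-correct for $0<\delta\le\min(1/2,\,32L^2/I)$. For a fixed prior and fixed variances, as $\delta\to0$,
\[
\Ex[\tau]\le(768+o(1))\,\sigma_{\max}^2\frac{L^2}{\delta}\log\frac L\delta .
\]
\end{thm}

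\begin{remark}
The bound stated by \citet{JKY24} has leading constant $320(\pi^2/3+1)>768$ and a remainder $O(\log\delta^{-1})$, so it follows from Theorem~\ref{thm:upper}.
\end{remark}

\paragraph{Proof sketch of Theorem~\ref{thm:upper}}
If all confidence intervals are valid, an arm is pulled after round $n$ only when $|\mu_i-M_i|$ is at most about $2\sigma_{\max}c_n$. By \eqref{eq:L}, the expected number of such arms is about $4L\sigma_{\max}c_n$. We sum this over the rounds, which avoids integrating inverse squared gaps against the prior. Appendix~\ref{app:upper} gives the complete proof.

\section{Discussion and future work}

The lower bound rests on the identity $\Ex[S_{i^*}-S_J]=L(\bH)$, which holds for every algorithm with finite expected stopping time. An algorithm that rarely errs must have large scores when it does, and each pull of arm $i$ adds only $\sigma_i^{-2}$ to the variance of its score. We do not claim that the constant in \eqref{eq:main} is sharp. It would be interesting to know whether a refinement of Step~3 yields the exact leading constant, or the bounds with abstention of \citet{HHT26b}.

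\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $D_i:=|\mu_i-M_i|$. Then $D_i=\mu_{i^*}-\mu_i\ge D_{i^*}$ for $i\ne i^*$. Since
$\sup|h_i'|=(2\pi e)^{-1/2}\xi_i^{-2}\le\xi_i^{-2}/4$, identity \eqref{eq:L} gives, for all $w\ge0$,
\begin{equation}\label{eq:count}
\Ex\bigl[\#\{i:D_i\le w\}\bigr]=\sum_i\Ex\Bigl[\int_{-w}^wh_i(M_i+x)\,dx\Bigr]\le2Lw+\frac{Iw^2}{4}.
\end{equation}

Draw an infinite reward sequence for each arm in advance. The errors $\varepsilon_i(n):=\hat\mu_i(n)-\mu_i\sim N(0,\sigma_i^2/n)$ are then defined for all $n$ and are independent of $\bmu$. Let $G$ be the event that $|\varepsilon_i(n)|<\sigma_ic_n$ for all $i$ and $n$. A standard Gaussian $Z$ satisfies $\Prob(|Z|\ge x)\le\sqrt{2/\pi}\,e^{-x^2/2}/x$, and $\sqrt{2\ell_n}\ge1.2$. Hence
\[
\Prob(G^c)\le k\sum_{n\ge1}\frac23e^{-\ell_n}=\frac{\pi^4}{108}\delta^2\le\delta^2 .
\]
On $G$ the best arm stays active, because $\UCB_{i^*}>\mu_{i^*}\ge\mu_j>\LCB_j$ for every active $j$.

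\paragraph{Correctness}
Suppose that $G$ holds and $J\ne i^*$. At least two arms are then active at the end, so
\[
D_{i^*}\le D_J=\mu_{i^*}-\mu_J\le\max_j\UCB_j-\max_j\LCB_j\le\Delta_0 .
\]
Thus at least two arms have $D_i\le\Delta_0$. By Markov's inequality and \eqref{eq:count},
\[
\PoE\le\delta^2+L\Delta_0+\frac{I\Delta_0^2}{8}=\delta\Bigl(\delta+\frac14+\frac{I\delta}{128L^2}\Bigr)\le\delta .
\]

\paragraph{Expected stopping time}
Let $R$ be the first $n$ with $2\sigma_{\max}c_n\le\Delta_0$. The algorithm stops by round $R$, since $\max_j\UCB_j-\max_j\LCB_j$ is at most the length of the longest interval. Put
\[
W_n:=2\sigma_{\max}c_n+\sum_j|\varepsilon_j(n)|,\qquad a:=\sigma_{\max}\bigl(\sqrt{8\ell_R}+k\bigr).
\]
The triangle inequality gives $(\Ex[W_n^2])^{1/2}\le a/\sqrt n$ for $n\le R$. The minimality of $R$ gives $\sqrt{R-1}\le a/\Delta_0$.

On $G$, every arm $i$ pulled in round $n+1$ has $D_i\le W_n$. For $i\ne i^*$, this follows from $\UCB_i>\LCB_{i^*}$ in round $n$. For $i=i^*$, some other arm $j$ is also pulled, and $D_{i^*}\le D_j$. As $W_n$ is independent of $\bmu$, we can apply \eqref{eq:count} conditionally with $w=W_n$. Off $G$ we use $\tau\le kR$. Together,
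\begin{align*}
\Ex[\tau]&\le k+kR\delta^2+\sum_{n=1}^{R-1}\Bigl(\frac{2La}{\sqrt n}+\frac{Ia^2}{4n}\Bigr)\\
&\le k+kR\delta^2+\frac{16L^2a^2}{\delta}+\frac{Ia^2}{4}(1+\log R).
\end{align*}
At $n=\lceil\delta^{-2}\log^2(1/\delta)\rceil$ we have $c_n=o(\delta)$, so $R$ is at most this $n$ for small $\delta$. Consequently $\ell_R\le(6+o(1))\log(1/\delta)$ and $a^2\le(48+o(1))\sigma_{\max}^2\log(L/\delta)$. The third term above is therefore at most the claimed bound, and the others are $O(\log^2(1/\delta))$. \qed

\section{The uniform recommendation rule}\label{app:rule}

\paragraph{Equal variances}
If all $\sigma_i$ equal $\sigma$, the early stopping condition reads $2\sigma c_n\le\Delta_0$. On $G$, every suboptimal arm that is active at such a stop has $D_i\le4\sigma c_n\le2\Delta_0$. The correctness argument above, with $2\Delta_0$ in place of $\Delta_0$, gives $\PoE\le\delta/2+O(\delta^2)$ for any choice of an active arm.

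\paragraph{Unequal variances}
Take two arms with standard Gaussian priors, $\sigma_1=1$ and $\sigma_2=99$. Let $\eta=10^{-3}$ and $g=\mu_1-\mu_2$. Consider the event that $0<g\le48\Delta_0$ and that $|\varepsilon_i(n)|\le\eta\sigma_ic_n$ for all $i,n$. The second condition is independent of the first, and its probability tends to one as $\delta\to0$ by the law of the iterated logarithm. The density of $g$ at zero is $L/2$, so the event has probability $(6+o(1))\delta$.

On this event arm 1 always has the larger $\LCB$, and in round $m$,
\[
100(1-\eta)c_m-g\le\UCB_2-\LCB_1\le100(1+\eta)c_m-g .
\]
Let $n$ be the first round with $100c_n\le g+\Delta_0/2$. As $\delta\to0$ we have $n\to\infty$ uniformly in $g$, and $c_n\ge\sqrt{1-1/n}\,c_{n-1}$. For small $\delta$, it follows that $100c_m\ge g+\Delta_0/4$ for all $m\le n$. Hence $\UCB_2>\LCB_1$ in these rounds, and no arm is eliminated. In round $n$, both $\UCB_1-\LCB_1=2c_n$ and $\UCB_2-\LCB_1$ are below $\Delta_0$. The algorithm thus stops with both arms active, and the uniform rule has $\PoE\ge(3-o(1))\delta$.

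\section{Sufficiently small $\delta$}\label{app:delta}

\citet{JKY24} state \eqref{eq:jky} for $\delta$ below
\[
\delta_L=\frac{L}{32e^4}\min\Bigl(D_0(\bH),\ D_1(\bH),\ \min_i\frac1{4m_i^2},\ \frac{L}{4(k-1)\sum_i\xi_i^{-1}}\Bigr),
\]
where $D_0(\bH)$ and $D_1(\bH)$ are auxiliary constants of their proof. The last entry alone shows that $\delta_L\le L^2/(4I)$ whenever $\min_i\xi_i\ge1/(32e^4(k-1))$. In particular, Theorem~\ref{thm:lower} covers the whole printed range if all $\xi_i\ge0.0006$.

For very narrow priors, the printed threshold needs a correction. Take $k=2$, $m_i=0$, $\sigma_i=1$ and $\xi_i=\xi\to0$. Their definitions give $D_0(\bH)=D_1(\bH)=1$, with $1/0$ read as $\infty$. Since $L=1/(\sqrt\pi\,\xi)$, we get $\delta_L=1/(256\pi e^4\xi)\to\infty$. This would allow $\delta=3/4$ in \eqref{eq:jky}, although an immediate guess has error $1/2$.

The cause is that $\xi_i^{-1}$ is used there as a Lipschitz constant of $h_i$, whose true value is $(2\pi e)^{-1/2}\xi_i^{-2}$. With this value in the last entry, the threshold is at most
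\[
\frac{\sqrt{2\pi e}}{128e^4(k-1)}\cdot\frac{L^2}{I}<\frac{L^2}{4I}.
\]
Theorem~\ref{thm:lower} therefore covers the corrected range for every prior.

After the same correction, the hypothesis of their Theorem~6 implies $\delta<4\sqrt{2\pi e}\,L^2/I<32L^2/I$. The remaining condition of Theorem~\ref{thm:upper}, $\delta\le1/2$, is also used in their proof, which concludes from $\delta^2+\delta/2<\delta$.

\end{document}
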